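# A Sharp Threshold for Universal Empirical Dynamic Programming with Linear Function Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical value learning (EVL) alternates a simulated Bellman update with a function fitting step. We ask whether the fitting step can be designed, without knowledge of the MDP, so that EVL converges whenever the optimal value function lies in a given $n$-dimensional feature space and the one-step concentrability coefficient is at most $C$. We study all fitting rules that are linear in the sampled values and are redrawn from a fixed law in each iteration. These include kernel ridge regression, ridge regression on random features, and state aggregation. The size of a rule is a variance-based count of its degrees of freedom.

Fix $C$ and the discount factor $\gamma$, and require an expected $\mathcal L_1$ error that is polynomially small in $n$. If $\gamma^2C<1$, size $n$ suffices. If $\gamma^2C>1$, the size needed for the worst feature space is $\exp(n^{1\pm o(1)})$. Below our lower bound, every rule that reproduces these features closely makes the mean iterates diverge on some uncontrolled chain with transition densities at most $n^{o(1)}$. If $\gamma^2C>4$, this chain can be chosen to mix exactly in two steps. In contrast, a nonlinear rule, which is not computationally efficient, needs only polynomially many samples.

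## I. Introduction

Value iteration on a continuous state space needs a rule that extends finitely many sampled values to a function. The standard guarantees [2], [3] have two ingredients. One is a concentrability coefficient, which limits how much the dynamics can concentrate the sampling distribution. The other is the inherent Bellman error, which is small only if the fitting space nearly contains the Bellman update of each of its members. This asks for far more than a space that contains the optimal value function $v^*$.

Haskell, Jain, Sharma and Yu [1] proposed to avoid such problem knowledge by fitting in a rich space, using either fresh random basis functions or a universal kernel. They sought an algorithm that is both universal and tractable. Their bounds still involve the inherent Bellman error, or a condition on the regression function of the Bellman update. This leaves a basic question. Suppose that $v^*$ lies in the span of $n$ known features and that concentrability holds. *How rich must a problem-independent fitting rule be for value iteration to converge on every such MDP?*

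This paper answers the question for linear rules. The designer may add any basis functions, choose any kernel and regularization, place the sample states anywhere, and randomize all of these choices. If $\gamma^2C<1$, projection onto the $n$ features works. If $\gamma^2C>1$, there are feature spaces for which every successful rule has size $\exp(n^{1-o(1)})$. This matches, up to the $o(1)$ term, a lookup table over the feature vectors.

We recall the most closely related work. Divergence of least-squares value iteration is classical [4], [5], as is convergence of averaging rules [5], [6]. Perdomo et al. [7] characterize when linear estimators built on a *given* feature map succeed. These results leave open whether a better rule for the same features would succeed. Information-theoretic lower bounds are known for offline data [8]–[10] and for planning without concentrability [11]. Here both a simulator and concentrability are available, and the problem is statistically easy. Known ways around the inherent Bellman error change the algorithm, for example to a linear program [12], a tournament [13], or a regression with weights learned from the dynamics [14].

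Our analysis borrows from two other areas. The trace argument in Lemma 7 follows work on the uniform approximation property, which concerns the least rank of a bounded operator that fixes a given subspace of $\mathcal L_p$. The classical lower bounds are exponential at the endpoints [15] and polynomial for $1<p<\infty$, $p\neq2$ [16], [17]. A large $\mathcal L_p$ norm does not imply divergence, since aggregation with fixed sample points is stable and is unbounded on $\mathcal L_p$. We need a *bounded* function whose fit is nearly as large as $t^{-1/2}$ on a set of measure $t$. To construct one, we use iterated hashing [18] and the use of derivatives in polynomial codes [19], [20]. The nonlinear rule in Section III-B resembles the improper density estimator of [21].

The main contribution is the lower bound in Theorems 2 and 3. The upper bounds are elementary, and are included to show that the threshold and the exponent are sharp. The lower bound concerns expected error and worst-case features. It does not cover clipping, the coefficient constraint in [1, Algorithm 1], multi-step lookahead, or rules that adapt to the observed transitions.

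Section II sets up the model, and Section III gives the algorithms and results. Section IV proves the lower bounds from an approximation theorem for the identity matrix. The appendix proves that theorem and the upper bounds.

## II. Preliminaries

Consider a discounted MDP $(\mathbb S,\mathbb A,Q,c,\gamma)$ with $\mathbb S=[0,1)$, a finite action set $\mathbb A$, and a bounded measurable cost $c$. Let $\mu$ be Lebesgue measure. All norms $\|\cdot\|_p$, including the essential supremum, refer to $\mu$. We write $\nu(v)=\int v\,d\nu$. The optimal value function $v^*$ is the fixed point of
$$[Tv](s)=\min_{a\in\mathbb A}\Big\{c(s,a)+\gamma\int v(x)\,Q(dx\mid s,a)\Big\}.$$
As in [1, Assumption 1], define
$$C_\mu=\sup_{s,a}\Big\|\frac{dQ(\cdot\mid s,a)}{d\mu}\Big\|_\infty,\qquad c_{\mu,\mu}(m)=\sup_{\pi_1,\dots,\pi_m}\Big\|\frac{d(\mu Q^{\pi_1}\cdots Q^{\pi_m})}{d\mu}\Big\|_\infty .$$

A *feature space* $\mathcal F$ is a finite-dimensional space of bounded measurable functions in which no nonzero member vanishes almost everywhere. For $C\ge1$, let $\mathcal M(\mathcal F,\gamma,C)$ be the class of MDPs with discount factor $\gamma$ such that
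$$|c|\le1-\gamma,\qquad v^*\in\mathcal F,\qquad c_{\mu,\mu}(1)\le C .$$
The following estimate is standard (cf. [3]).

**Lemma 1.** *If $c_{\mu,\mu}(1)\le C$, then $\|Tu-Tv\|_p\le\gamma C^{1/p}\|u-v\|_p$ for $1\le p<\infty$.*

*Proof.* We have $|Tu-Tv|\le\gamma Q^\pi|u-v|$ for the policy $\pi$ that maximizes the right side. Apply Jensen's inequality and $\mu Q^\pi\le C\mu$. ∎

**Definition 1.** A *linear scheme* is the law of a random tuple $(s_1,\dots,s_N,w_1,\dots,w_N)$. The $s_i$ are states, and the $w_i:\mathbb S\to\mathbb R$ are jointly measurable and bounded by some constant. The scheme fits values $y_1,\dots,y_N$ by $\sum_iy_iw_i$. Its *size* and *mean operator* are
$$J=N\,\mathbb E\sum_{i=1}^N\|w_i\|_2^2,\qquad \Pi v=\mathbb E\sum_{i=1}^Nv(s_i)\,w_i .$$

Independent noise of unit variance in the $y_i$ adds $J/N$ to the mean squared error of the fit. A lower bound on $J$ is therefore a lower bound on the number of samples of any scheme that does not amplify noise. By the Cauchy–Schwarz inequality,
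$$\mathbb E\sum_i\|w_i\|_2\le\sqrt J. \tag{1}$$

## III. The Algorithms and Main Results

### A. Linear function fitting

**Algorithm 1 (EVL with a linear scheme).** Input: a linear scheme, $M\ge1$, and a bounded function $v_0$. For $k=0,1,\dots$:

1. Draw a fresh tuple $(s_i,w_i)_{i=1}^N$.
2. Draw independent next states $X^{i,a}_l\sim Q(\cdot\mid s_i,a)$ and compute
$$y_i=\min_{a\in\mathbb A}\Big\{c(s_i,a)+\frac\gamma M\sum_{l=1}^Mv_k(X_l^{i,a})\Big\}.$$
3. Set $v_{k+1}=\sum_iy_iw_i$.

The following examples explain the word "size".

- *Projection.* Let $e_1,\dots,e_J$ be bounded and orthonormal. Draw the $s_i$ independently from $\mu$, and put $w_i=N^{-1}\sum_le_l(s_i)e_l$. The size is $J$.
- *Aggregation.* Partition $\mathbb S$ into $J$ cells, take one state from each, and let the $w_i$ be the cell indicators. The size is $J$.
- *Kernel ridge regression*, as in [1, Section III-B]. If $K(s,s)\le1$ and the penalty is $\lambda\|f\|^2_{\mathcal H_K}$, the size is at most $1/(4\lambda)$ for every $N$ (Appendix A). The kernel may be random, so this includes ridge regression on fresh random features.

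**Definition 2.** A linear scheme is *$\varepsilon$-universal* for $(\mathcal F,\gamma,C)$ if, for every MDP in $\mathcal M(\mathcal F,\gamma,C)$ and all sufficiently large $M$, Algorithm 1 with $v_0=0$ satisfies
$$\limsup_{k\to\infty}\mathbb E\|v_k-v^*\|_1\le\varepsilon .$$
Let $J^*(n,\varepsilon)$ be the supremum, over feature spaces of dimension at most $n$, of the infimum of the sizes of $\varepsilon$-universal schemes.

For a constant $b>0$, denote
$$E_b(n)=n\exp\big(-b(\ln n)^{2/3}\ln\ln n\big)=n^{1-o(1)}.$$

**Theorem 2.** *Fix $\gamma\in(0,1)$, $C\ge1$ and $\tau>0$.*

*(i) If $\gamma^2C<1$, then $J^*(n,\varepsilon)\le n$ for all $n$ and all $\varepsilon>0$.*

*(ii) If $\gamma^2C>1$, there is a constant $b$ such that, for all large $n$,*
$$E_b(n)\le\ln J^*(n,n^{-\tau})\le b\,n\ln n .$$

The lower bound comes from a divergence theorem that needs much less than universality. Call a scheme *$(\eta,B)$-accurate on $\mathcal F$* if
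$$|\nu(\Pi f-f)|\le\eta\|f\|_\infty \tag{2}$$
for all $f\in\mathcal F$ and all probability measures $\nu\le B\mu$. This holds if $\|\Pi f-f\|_\infty\le\eta\|f\|_\infty$ on $\mathcal F$. It also holds if $\|\Pi f-f\|_1\le(\eta/B)\|f\|_\infty$ on $\mathcal F$.

**Theorem 3.** *Fix $\gamma\in(0,1)$, $\sigma\in\{1,\tfrac12\}$, $\eta\in[0,\tfrac19]$ and $C$ such that*
$$\theta^2C>1,\qquad\text{where }\ \theta=\sigma\gamma\,\frac{1-\eta}{1+\eta}.$$
*There is a constant $b$ such that, for all large $n$, there are a feature space $\mathcal F_n$ of dimension at most $n$ and a number $B\le\exp(b(\ln n)^{1/3})$ with the following property. For every linear scheme that is $(\eta,B)$-accurate on $\mathcal F_n$ and has $\ln J\le E_b(n)$, there is a Markov kernel $Q$ satisfying (a) and (b).*

*(a) We have $C_\mu\le B$ and $c_{\mu,\mu}(1)\le C$. If $\sigma=\frac12$, then $c_{\mu,\mu}(m)\le C$ for all $m$, and $Q^2(\cdot\mid s)$ does not depend on $s$.*

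*(b) Fix any bounded $v_0$. For every $v^*\in\mathcal F_n$ outside a proper affine subspace, consider the single-action MDP with kernel $Q$ and cost $v^*-\gamma Qv^*$. For every $M\ge1$, the error $\|\mathbb Ev_k-v^*\|_1$ of Algorithm 1 tends to infinity at least geometrically.*

*Remarks.*

1. One admissible choice is $\gamma=0.9$, $C=8$, $\sigma=\frac12$ and $\eta=\frac19$. The discounted concentrability coefficient $\sum_m\gamma^mc_{\mu,\mu}(m)$ is then at most $80$.
2. Take any kernel with $K(s,s)\le1$, even one designed for $\mathcal F_n$, and any $\lambda\ge e^{-E_b(n)}$. For every $N$, kernel EVL either violates (2) or diverges in the mean on one of these chains.
3. The chains are easy to evaluate by rollouts. The theorem is a limitation of Algorithm 1.

For schemes that reproduce the features exactly, the projected Bellman equation itself can be ill-posed. Solving it by a different iteration then does not help.

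**Corollary 4.** *Let $\gamma^2C>1$, and take $b$ and $\mathcal F_n$ from Theorem 3 with $\sigma=1$ and $\eta=0$. Suppose that $n$ is large, $\Pi f=f$ on $\mathcal F_n$, and $\ln J\le E_b(n)$. Then there is a single-action MDP with zero cost and $c_{\mu,\mu}(1)\le C$ for which $v=\Pi Tv$ has a whole line of solutions.*

### B. Nonlinear function fitting

Linearity is essential in Theorem 2. Fix $p\ge1$ with $\tilde\gamma=\gamma C^{1/p}<1$, and fix $\delta\in(0,1)$. Let $\mathcal N$ be a $\delta$-net of the unit ball of $(\mathcal F,\|\cdot\|_\infty)$ with at most $(3/\delta)^n$ members. Fix also a sequence of functions $\mathbb S\to[-1,1]$ that is $\mathcal L_p$-dense among all such measurable functions.

**Algorithm 2 (EVL with distance constraints).** Start from $v_0=0$. In each iteration, draw $s_1,\dots,s_N$ independently from $\mu$ and compute the $y_i$ as in Algorithm 1. Let $v_{k+1}$ be the first member $u$ of the sequence that satisfies
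$$\|u-f\|_p\le\Big(\frac1N\sum_i|y_i-f(s_i)|^p\Big)^{1/p}+3\delta\qquad\text{for all }f\in\mathcal N .$$
If there is none, set $v_{k+1}=0$.

**Theorem 5.** *Let $\dim\mathcal F\le n$, and choose*
$$N\ge(2/\delta)^{2p}\big(n\ln(3/\delta)+\ln(4/\delta)\big),\qquad M\ge2\delta^{-2}\ln(4N|\mathbb A|/\delta).$$
*For every MDP in $\mathcal M(\mathcal F,\gamma,C)$, Algorithm 2 satisfies $\mathbb E\|v_k-v^*\|_p\le\tilde\gamma^k+9\delta/(1-\tilde\gamma)$.*

Thus, for fixed $\gamma$, $C$ and $\tau$, error $n^{-\tau}$ costs a number of simulator calls polynomial in $n$ and $|\mathbb A|$. We make no claim about running time.

## IV. Analysis of the Mean Operator

With a single action, Step 2 of Algorithm 1 is unbiased. Since each tuple is drawn afresh,
$$\mathbb Ev_{k+1}=\Pi(c+\gamma Q\,\mathbb Ev_k). \tag{3}$$
We first show that an accurate scheme of small size must map some bounded function to one that is very large on a small set. We then build a chain that feeds this large value back into the bounded function. The first step rests on the following theorem, proved in Appendix B.

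**Theorem 6.** *Fix an integer $r\ge1$. There is a constant $b$ such that, for all large $n$, there exist*

- *a prime $q$ with $\ln q\sim(\ln n)^{1/3}$,*
- *a finite vector space $V$ over $\mathbb F_q$ with $\ln|V|\ge3E_b(n)$,*
- *a random linear map $H:V\to\mathbb F_q^r$ with at most $n/(2q^r)$ possible values, and*
- *random functions $F,G:V\to[-1,1]$ with $\mathbb E|G(z)|\le q^{-r}$ for every $z$,*

*such that, for all $x,z\in V$,*
$$\Pr\{Hx=Hz\}-\mathbf 1\{x=z\}=q^{5+r/2}\,\mathbb E[F(x)G(z)]. \tag{4}$$

The first matrix in (4) has rank at most $n/2$, while the identity has almost exponentially many rows. The exponent $r/2$ is what produces the threshold $\gamma^2C=1$.

### A. The feature space and an amplified function

Take the parameters of Theorem 3. Since $\kappa=\ln(1/\theta)/\ln C<\frac12$, we can fix $r$ with $r(\frac12-\kappa)>5$. Apply Theorem 6, and put
$$m=\lceil\log_C(q^r+1)\rceil,\qquad\beta=\Big(1-\frac1C\Big)\Big(1-\frac1{\sigma C}\Big),\qquad B=\frac{2C^m}\beta .$$
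Here $\beta>0$ because $\sigma^2C>1$. Also $B=O(q^r)$, so $B$ satisfies the stated bound after enlarging $b$.

Partition $\mathbb S$ into half-open intervals $R_0,\dots,R_{m-1},Z$ with $\mu(R_i)=\beta C^{-i}$. Then $\mu(Z)\ge1/(\sigma C)$. Divide $R_0$ into equal intervals $I_z$, $z\in V$. We identify a function on $V$ with the corresponding step function, extended by zero outside $R_0$.

Let $\mathcal F_n$ be spanned by the indicators of $Z,R_1,\dots,R_{m-1}$ and the indicators of the fibers of all possible values of $H$. Its dimension is at most $m+n/2\le n$. It contains $\mathbf 1_{R_0}$ and the constant function $\mathbf 1$.

For a set $A$, let $\nu_A$ be the uniform distribution on $A$. Fix a scheme as in Theorem 3, so that $J\le|V|^{1/3}$. By (2), $\nu_Z(\Pi\mathbf 1)\ge1-\eta$. Define
$$\Pi'f=\Pi f-\frac{\nu_Z(\Pi f)}{\nu_Z(\Pi\mathbf 1)}\,\Pi\mathbf 1 .$$
Then $\nu_Z(\Pi'f)=0$ for every $f$.

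**Lemma 7.** *For large $n$, there are a function $f:V\to[0,1]$ and a probability measure $\nu^*$ on $R_0$, with density at most $C^m/\beta$ and constant on each $I_z$, such that*
$$|\nu^*(\Pi'f)|\ge q^{r/2-5}/24 .$$

*Proof.* Write $(Sf)(z)=\nu_{I_z}(\Pi'f)$, and let $\mathbb E_z$ denote the uniform average over $V$. We apply $S$ to (4) in the variable $x$, evaluate at $z$, and average over $z$.

The first term of (4) gives a weighted average of the numbers $\nu_A(\Pi'\mathbf 1_A)$, where $A$ is a nonempty fiber of a value of $H$. Such a fiber has measure at least $\beta q^{-r}$, so (2) applies to $\nu_A$. It gives
$$\nu_A(\Pi'\mathbf 1_A)\ge1-\eta-\eta\,\frac{1+\eta}{1-\eta}\ge\frac34 .$$

The second term gives $\mathbb E_z\,\nu_{I_z}(\Pi'\mathbf 1_{I_z})$. Each $s_i$ lies in at most one $I_z$, and $|\nu_A(w)|\le\|w\|_2/\sqrt{\mu(A)}$ for any set $A$. Hence (1) yields
$$\sum_z|\nu_{I_z}(\Pi\mathbf 1_{I_z})|\le\sqrt{J|V|/\beta},\qquad\sum_z|\nu_Z(\Pi\mathbf 1_{I_z})|\le\sqrt{JC},\qquad|\nu_{I_z}(\Pi\mathbf 1)|\le\sqrt{J|V|/\beta}.$$
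The second term is therefore at most $(\sqrt J+2J\sqrt C)/\sqrt{\beta|V|}$ in absolute value. This is below $\frac14$ for large $n$. We conclude that
$$q^{5+r/2}\;\mathbb E\,\mathbb E_z\big[G(z)(SF)(z)\big]\ge\tfrac12. \tag{5}$$

Let $\Lambda$ be the maximum of $|\mathbb E_z[\rho\,Sf]|$ over all $f:V\to[0,1]$ and all $\rho:V\to[0,q^r+1]$ with $\mathbb E_z\rho=1$. Given $g:V\to[0,1]$, put $t=\mathbb E_zg+q^{-r}$. Both $\rho=1$ and $\rho=1+(g-\mathbb E_zg)/t$ are admissible, so
$$|\mathbb E_z[g\,Sf]|\le2\Lambda\,(\mathbb E_zg+q^{-r}).$$
Apply this to the positive and negative parts of $F$ and $G$. The expectation in (5) is then at most $4\Lambda(\mathbb E\,\mathbb E_z|G|+2q^{-r})\le12\Lambda q^{-r}$. Hence $\Lambda\ge q^{r/2-5}/24$. Take a maximizing pair $(f,\rho)$, and let $\nu^*$ have density $\rho/\beta$. ∎

Fix this $f$ and $\nu^*$. Put $\nu_0=\nu_Z$, $\nu_i=\nu_{R_i}$ for $1\le i<m$, and $\nu_m=\nu^*$. Put $g_0=f$ and $g_i=\mathbf 1_{R_i}$ for $1\le i<m$. Finally let $a_i=\nu_i(\Pi'f)$, so that $a_0=0$. By the choice of $r$,
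$$\theta^m|a_m|\ge\theta\,(q^r+1)^{-\kappa}\,q^{r/2-5}/24\longrightarrow\infty\qquad(n\to\infty). \tag{6}$$

### B. Proofs of Theorem 3, Corollary 4, and the lower bound in Theorem 2

*Proof of Theorem 3.* Choose $j\in\{1,\dots,m\}$ to maximize $\theta^j|a_j|$. By (6) and $\theta<1$, for large $n$,
$$\theta^j|a_j|>2/\gamma,\qquad|a_i|\le|a_j|\quad(i<j). \tag{7}$$

*Step 1: a large determinant.* Put $p_i=\sigma g_{i-1}$ for $1\le i\le j$, and $p_0=1-\sum_{i=1}^jp_i$. These functions are nonnegative. Define
$$\mathbf M=\big[\gamma\,\nu_i(\Pi p_l)\big]_{0\le i,l\le j}.$$
Let $\psi=1-g_1-\dots-g_{j-1}$. Extract the factor $\gamma^{j+1}\sigma^j$ from the determinant. Elementary column operations then replace the columns by those belonging to $\Pi\psi,\Pi g_1,\dots,\Pi g_{j-1},\Pi'f$. Subtracting row $0$ from row $j$ gives
$$|\det\mathbf M|=\gamma^{j+1}\sigma^j\left|\det\begin{pmatrix}I+\mathbf E&\mathbf a\\ \mathbf e^\top&a_j\end{pmatrix}\right|,\qquad\mathbf a=(a_0,\dots,a_{j-1})^\top .$$

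The functions $\psi,g_1,\dots,g_{j-1}$ are indicators of disjoint sets and belong to $\mathcal F_n$. These sets carry $\nu_0,\dots,\nu_{j-1}$ respectively, and the first one also carries $\nu_j$. Apply (2) to their combinations with coefficients $\pm1$. This shows that every row of $\mathbf E$ has $\ell_1$ norm at most $\eta$, and that $\|\mathbf e\|_{\ell_1}\le2\eta$. Using (7), we obtain
$$|\det(I+\mathbf E)|\ge(1-\eta)^j,\qquad|\mathbf e^\top(I+\mathbf E)^{-1}\mathbf a|\le\frac{2\eta}{1-\eta}|a_j|\le\frac{|a_j|}4 .$$
The Schur complement formula now gives
$$|\det\mathbf M|\ge\tfrac34\,\gamma\,(1+\eta)^j\,\theta^j|a_j|>(1+\eta)^{j+1}. \tag{8}$$

*Step 2: the chain.* We take
$$Q(\cdot\mid s)=\sum_{i=0}^j\tilde p_i(s)\,\tilde\nu_i,\qquad\widetilde{\mathbf M}=\big[\gamma\,\tilde\nu_i(\Pi\tilde p_l)\big]_{0\le i,l\le j}.$$
If $\sigma=1$, let $\tilde p_i=p_i$ and $\tilde\nu_i=\nu_i$.

If $\sigma=\frac12$, we separate the states that send mass from those that receive it, at a scale too fine for the scheme to detect. Cut each of the intervals $I_z,R_1,\dots,R_{m-1},Z$ into $2L$ equal pieces, and let $\chi_L$ equal $1$ and $0$ on alternate pieces. Let $\xi$ be the sum of the laws of the $s_i$. Redefine $\chi_L=\frac12$ on a $\mu$-null set that carries the singular part of $\xi$. Put
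$$\tilde\nu_i=2(1-\chi_L)\,\nu_i,\qquad\tilde p_i=\chi_Lg_{i-1}\ \ (i\ge1),\qquad\tilde p_0=1-\sum_{i=1}^j\tilde p_i .$$
Each $\tilde\nu_i$ is a probability measure.

As $L\to\infty$, we have $\chi_L\to\frac12$ weak-* in both $\mathcal L_\infty(\xi)$ and $\mathcal L_\infty(\mu)$. Testing on product functions shows that $\chi_L(s)\chi_L(s')\to\frac14$ weak-* in $\mathcal L_\infty(\xi\times\mu)$. The form $(g,\rho)\mapsto\int\rho\,\Pi g\,d\mu$ integrates $g(s)\rho(s')$ against a finite signed measure. By Fubini's theorem, this measure is absolutely continuous with respect to $\xi\times\mu$. Therefore $\widetilde{\mathbf M}\to\mathbf M$, and by (8) we can fix $L$ with $|\det\widetilde{\mathbf M}|>(1+\eta)^{j+1}$.

*Step 3: concentrability.* The measures $\tilde\nu_i$ live on disjoint sets. For $i\ge1$, the density of $\tilde\nu_i$ is at most $C^i/(\sigma\beta)$, while $\mu(\tilde p_i)\le\sigma\beta C^{1-i}$. The density of $\tilde\nu_0$ is at most $1/(\sigma\mu(Z))\le C$. Hence $\mu Q\le C\mu$ and $C_\mu\le B$.

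If $\sigma=\frac12$, every transition lands in $\{\chi_L=0\}$, where $\tilde p_0=1$. Thus $Q^k(\cdot\mid s)=\tilde\nu_0$ for all $k\ge2$. This proves (a).

*Step 4: divergence.* The matrix $\widetilde{\mathbf M}$ has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|>1+\eta$. Let $\zeta$ be a corresponding left eigenvector, and put $\ell(v)=\sum_i\zeta_i\tilde\nu_i(v)$. Then $\ell(\gamma\Pi Qv)=\lambda\ell(v)$ for all bounded $v$. For the cost $v^*-\gamma Qv^*$, recursion (3) gives
$$\ell(\mathbb Ev_{k+1})=\lambda\,\ell(\mathbb Ev_k)+\ell'(v^*),\qquad\text{where }\ \ell'(v)=\ell(\Pi v)-\lambda\ell(v).$$

We claim that $\ell'$ does not vanish on $\mathcal F_n$. Let $A_l$ be the member of $\{Z,R_0,\dots,R_{m-1}\}$ that carries $\tilde\nu_l$. These sets are distinct. By (2), the matrix $[\tilde\nu_i(\Pi\mathbf 1_{A_l})]$ has absolute row sums at most $1+\eta$. If $\ell'$ vanished on all $\mathbf 1_{A_l}$, then $\lambda$ would be an eigenvalue of this matrix, which is impossible.

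Consequently $\ell(v_0)\ne\ell'(v^*)/(1-\lambda)$ for all $v^*$ outside a proper affine subspace. For such $v^*$, the quantity $|\ell(\mathbb Ev_k)|$ grows like $|\lambda|^k$. Since $\ell$ is bounded on $\mathcal L_1$, this proves (b). ∎

*Proof of Corollary 4.* Here $\theta=\gamma$ and $a_i=(\nu_i-\nu_0)(\Pi f)$. By (6), some partial sum $P_j=\sum_{i=1}^j\gamma^ia_i$ has $|P_j|\ge2$. Replacing $f$ by $\mathbf 1_{R_0}-f$ changes $P_j$ to $-P_j$, or to $\gamma^m-P_j$ if $j=m$. We may thus assume $P_j\ge2$. After scaling $f$ down, we may assume $P_j=1$.

Define $Q$ as in Step 2 with this $f$ and $j$. Put $x_i=\sum_{l=i}^j\gamma^{l-i+1}a_l$, so that $x_1=1$ and $x_{j+1}=0$. Let
$$v=t+\gamma\sum_{i=1}^jx_i\,\Pi g_{i-1},$$
where the constant $t$ solves $t=\gamma\nu_0(v)$. Then $(\nu_i-\nu_0)(v)=\gamma(a_i+x_{i+1})=x_i$ for $1\le i\le j$. Hence $Qv=\nu_0(v)+\sum_ix_ig_{i-1}$, and so $\gamma\Pi Qv=v$. Since $x_1=1$, we have $v\ne0$. ∎

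*Proof of the lower bound in Theorem 2(ii).* Take $\sigma=1$, and take $\eta\in(0,\frac19]$ so small that $\theta^2C>1$. Suppose that a scheme is $\varepsilon$-universal for $(\mathcal F_n,\gamma,C)$ with $\varepsilon=n^{-\tau}$. Put $\rho=(1-\gamma)/2$. Any $v^*\in\mathcal F_n$ with $\|v^*\|_\infty\le\rho$ gives an admissible cost $v^*-\gamma Qv^*$.

First use the kernel $Q(\cdot\mid s)=\mu$. Then (3) reads
$$\mathbb Ev_{k+1}=\Pi v^*+\gamma t_k\Pi\mathbf 1,\qquad t_k=\mu(\mathbb Ev_k-v^*),$$
and $\limsup_k|t_k|\le\varepsilon$. The choice $v^*\equiv\rho$ gives $\|\Pi\mathbf 1\|_1\le(\rho+\varepsilon)/(\rho-\varepsilon)\le3$ for large $n$. A general $v^*$ then gives $\|\Pi v^*-v^*\|_1\le4\varepsilon$.

Since $B=n^{o(1)}$, we have $4\varepsilon/\rho\le\eta/B$ for large $n$. The scheme is therefore $(\eta,B)$-accurate. If $\ln J\le E_b(n)$, Theorem 3 provides a kernel, and a $v^*$ of norm at most $\rho$, for which the expected error diverges. This contradicts universality. ∎

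## V. Conclusion

Under realizability and concentrability, problem-independent linear fitting has two regimes. Below $\gamma^2C=1$, the given features are enough. Above it, for the worst features, no kernel or random basis improves on a lookup table by more than an $o(1)$ term in the exponent of $n$. A universal method of polynomial size must therefore depart from Algorithm 1, for example by fitting nonlinearly.

We have not settled the boundary case $\gamma^2C=1$. It is also open whether the lower bound persists when $C_\mu$ is bounded independently of $n$, and whether randomized schemes must fail in probability as well as in the mean.

## Appendix

### A. Supplement for Section III

*Size of kernel ridge regression.* Let $\Psi:\mathcal H_K\to\mathbb R^N$ be evaluation at the sample states. The weight vector at $s$ is $(\Psi\Psi^*+\lambda NI)^{-1}\Psi K(s,\cdot)$. The operator applied to $K(s,\cdot)$ has singular values of the form $t/(t^2+\lambda N)\le(4\lambda N)^{-1/2}$. Hence $\sum_iw_i(s)^2\le1/(4\lambda N)$, and $J\le1/(4\lambda)$.

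*Proof of Theorem 2(i).* Use the projection scheme for an orthonormal basis $(e_l)$ of $\mathcal F$. Its size is $\dim\mathcal F$. Put $K_0^2=\|\sum_le_l^2\|_\infty$, condition on $v_k$, and write $\Delta=\|v_k-v^*\|_2$.

Summing variances over the actions and using concentrability gives
$$\mathbb E\big(y_1-Tv_k(s_1)\big)^2\le|\mathbb A|\,C\,\|v_k\|_2^2/M .$$
By Lemma 1, the root mean square of $y_1-v^*(s_1)$ is therefore at most
$$\Delta'=\gamma\sqrt C\,\Delta+(1+\Delta)\sqrt{|\mathbb A|C/M}.$$
The function $v_{k+1}$ is an average of $N$ independent copies of $y_1\sum_le_l(s_1)e_l$. Their mean is the orthogonal projection of $s\mapsto\mathbb E[y_1\mid s_1=s]$ onto $\mathcal F$, which contains $v^*$. Hence
$$\big(\mathbb E[\|v_{k+1}-v^*\|_2^2\mid v_k]\big)^{1/2}\le\Delta'+K_0(1+\Delta')/\sqrt N .$$
Given $\delta>0$, we can choose $N$ independently of the MDP so that this is at most $(\gamma\sqrt C+\delta)\Delta+\delta$ for all large $M$. For small $\delta$, iteration gives a limiting error of at most $\delta/(1-\gamma\sqrt C-\delta)\le\varepsilon$. ∎

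*Proof of the upper bound in Theorem 2(ii).* Put $\delta=\varepsilon(1-\gamma)/4$. For almost every $s$, evaluation at $s$ lies in the dual unit ball of $(\mathcal F,\|\cdot\|_\infty)$. Cover this ball by at most $(1+2/\delta)^n$ balls of radius $\delta$. Up to a null set, this partitions $\mathbb S$ into $N\le(1+2/\delta)^n$ cells of positive measure. On each cell, every $f\in\mathcal F$ with $\|f\|_\infty\le1$ varies by at most $2\delta$.

Use aggregation, drawing one state uniformly from each cell. By concentrability, the sampled next states avoid null sets almost surely. Thus
$$\mathbb E\|v_{k+1}-v^*\|_\infty\le\gamma\,\mathbb E\|v_k-v^*\|_\infty+2\delta+\sqrt{N|\mathbb A|/M},$$
where the last term bounds the expected largest error of the $N|\mathbb A|$ sample averages of $v^*$. For large $M$, the limiting error is at most $\varepsilon$. The size is $N$, and $\ln N=O(n\ln n)$ when $\varepsilon=n^{-\tau}$. ∎

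*Proof of Theorem 5.* Condition on $v_k$, and note that $|Tv_k|\le1$. By Hoeffding's inequality and a union bound, both of the following hold with probability at least $1-\delta$:

- $|y_i-Tv_k(s_i)|\le\delta$ for all $i$;
- for every $f\in\mathcal N$, the empirical and true means of $|Tv_k-f|^p$ differ by at most $\delta^p$.

On this event, each empirical distance in Algorithm 2 is within $2\delta$ of $\|Tv_k-f\|_p$. Every $u$ within $\delta$ of $Tv_k$ is then feasible, so a feasible $u$ exists. Choose $f\in\mathcal N$ within $\delta$ of $v^*$. By Lemma 1,
$$\|v_{k+1}-v^*\|_p\le\|Tv_k-f\|_p+6\delta\le\tilde\gamma\|v_k-v^*\|_p+7\delta .$$
Off the event, the error is at most $2$. Take expectations and iterate. ∎

### B. Supplement for Section IV: Approximating the identity

Fix $r$ and an odd prime $q$, and write $\mathbb F=\mathbb F_q$. Let $V$ be a finite vector space over $\mathbb F$. Say that $\psi:V\to\mathbb R$ has *weight at most $W$* if
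$$\psi(x-z)=W\,\mathbb E[F(x)G(z)]\qquad(x,z\in V)$$
for some random $F,G:V\to[-1,1]$ with $\mathbb E|G(z)|\le q^{-r}$ for all $z$.

Scaling $F$ shows that $W$ may be increased. Choosing among representations at random shows that weight bounds add under sums and are preserved under averages. We may therefore bound the weight of an expectation by conditioning on part of the randomness.

**Lemma 8.** *Let $U:V\to\mathbb F^{r\times k}$ and $e:V\to\mathbb F^{1\times k}$ be linear. For each column vector $\omega\in\mathbb F^r$, let $V_\omega$ be a subspace of $V$ on which $U(x)=\omega\,e(x)$. If $\omega$ is uniform, then*
$$x\mapsto\Pr\{x\in V_\omega,\ e(x)\ne0\}$$
*has weight at most $W_0=2q^{1+r/2}$.*

*Proof.* For uniform $\zeta\in\mathbb F^k$, we have $\mathbf 1\{e(x)\ne0\}=q\Pr\{e(x)\zeta=1\}$. Fix $\zeta$, and put
$$\pi(x)=U(x)\zeta,\qquad A_\omega=\{x\in V_\omega:e(x)\zeta=1\}.$$
Then $A_\omega\subseteq\pi^{-1}(\omega)$. It suffices to show that $q^{-r}\sum_\omega\mathbf 1_{A_\omega}$ has weight at most $2q^{r/2}$.

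Let $V_\omega^0=\{x\in V_\omega:e(x)\zeta=0\}$. Independently for each $\omega$, let $S_\omega:V\to\{\pm1\}$ assign independent uniform signs to the cosets of $V^0_\omega$. If $A_\omega$ is nonempty, write $A_\omega=x_\omega+V^0_\omega$ and put $F_\omega(x)=S_\omega(x-x_\omega)$. Otherwise put $F_\omega=0$. With an independent uniform $\omega_0\in\mathbb F^r$, define
$$F(x)=F_{\pi(x)-\omega_0}(x),\qquad G(z)=\mathbf 1\{\pi(z)=\omega_0\}\,\operatorname{sign}\sum_\omega S_\omega(z).$$
Then $\mathbb E|G(z)|=q^{-r}$.

If $x-z\in A_\omega$, then $F_\omega(x)=S_\omega(z)$. Otherwise $F_\omega(x)$ has mean zero and is independent of all the signs at $z$. It follows that
$$\mathbb E[F(x)G(z)]=q^{-r}\varrho\,\mathbf 1\{x-z\in A_{\pi(x-z)}\}=\varrho\,q^{-r}\sum_\omega\mathbf 1_{A_\omega}(x-z).$$
Here $\varrho=q^{-r}\,\mathbb E|\Sigma|$, where $\Sigma$ is a sum of $q^r$ independent signs. Hölder's inequality gives $\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge\sqrt{q^r/3}$. Hence $1/\varrho\le2q^{r/2}$. ∎

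The subspaces $V_\omega$ may satisfy any further linear conditions, and these may depend on $\omega$ arbitrarily. This freedom lets us use the same randomness many times.

**Lemma 9.** *For every $L>r$, there is a random matrix $\Phi\in\mathbb F^{r\times L}$, determined by $\ell\le2(r+1)\ln L$ independent uniform vectors in $\mathbb F^r$, with the following property. Let $D:V\to\mathbb F^{L\times k}$ be a fixed linear map, and let $V'$ be a subspace that depends arbitrarily on these vectors. Then*
$$x\mapsto\Pr\{x\in V',\ \Phi D(x)=0,\ D(x)\ne0\}$$
*has weight at most $\ell W_0$.*

*Proof.* One step acts on a matrix with $L'>r$ rows as follows. Form $\lfloor L'/(r+1)\rfloor$ groups of $r+1$ rows, and draw a single uniform $\omega\in\mathbb F^r$. Replace each group $(Y_0,\dots,Y_r)$ by $(Y_i-\omega_iY_0)_{i=1}^r$, and keep the ungrouped rows. This removes at least $L'/(2r+2)$ rows and leaves at least $r$. After $\ell\le2(r+1)\ln L$ independent steps, exactly $r$ rows remain. Let $\Phi=\Phi_\ell\cdots\Phi_1$ be their product.

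Split the event according to the first step $i$ after which the matrix is zero. For each $i$, condition on all the random vectors except the vector $\omega$ of step $i$. Put $Y(x)=\Phi_{i-1}\cdots\Phi_1D(x)$ and $V_\omega=\{x\in V':\Phi_iY(x)=0\}$. Place the groups of $Y(x)$ side by side. Let $e(x)$ be the resulting top row, and let $U(x)$ consist of the other $r$ rows.

On $V_\omega$, we have $U(x)=\omega e(x)$ and the ungrouped rows vanish. There, $Y(x)\ne0$ if and only if $e(x)\ne0$. Lemma 8 applies to each of the $\ell$ terms. ∎

*Proof of Theorem 6.* Let $r<d\le q$ and $t_0=\lfloor(q-1)/r\rfloor$. Let $V$ be the space of polynomials over $\mathbb F$ in $d$ variables of total degree at most $t_0$. Draw the following independently:

- a uniform point $y\in\mathbb F^d$;
- a matrix $\Phi\in\mathbb F^{r\times d}$ from Lemma 9, with $\ell$ steps and rows $\phi_1,\dots,\phi_r$;
- uniform polynomials $h_1,\dots,h_r$ in two variables, of degree at most $r$;
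- a matrix $\Phi'\in\mathbb F^{r\times q^2}$ from Lemma 9, with $\ell'$ steps.

Define a random surface and a random linear map by
$$\Gamma(\xi)=y+\sum_{j=1}^rh_j(\xi)\,\phi_j\quad(\xi\in\mathbb F^2),\qquad Hx=\Phi'\,\big(x(\Gamma(\xi))\big)_{\xi\in\mathbb F^2}.$$

*Step 1: a telescoping sum.* Let $u_t(x)$ be the probability that all partial derivatives of $x$ of order at most $t$ vanish at every point $\Gamma(\xi)$. Since $q$ is prime and $t_0<q$, Taylor's formula gives $u_{t_0}(x)=\mathbf 1\{x=0\}$. Conditioning on $\Gamma$ and using Lemma 9, we see that $\Pr\{Hx=0\}-u_0(x)$ has weight at most $\ell'W_0$. We will show that
$$u_t-u_{t+1}\ \text{ has weight at most }\ q^2(\ell+r)W_0\qquad(0\le t<t_0). \tag{9}$$

Order $\mathbb F^2$, and split according to the first $\xi$ for which some derivative of order $t+1$ is nonzero at $\Gamma(\xi)$. This gives $q^2$ terms. Fix one such $\xi$, and put $y_0=\Gamma(\xi)$. Because $y$ is uniform, $y_0$ is independent of $(\Phi,h)$. We can therefore use $(y_0,\Phi,h)$ as the independent variables that determine $\Gamma$.

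Let $D(x)$ be the matrix with columns $\nabla\partial^\alpha x(y_0)$, $|\alpha|=t$. It depends on the randomness only through $y_0$. The term belonging to $\xi$ is
$$\Pr\{x\in V',\ D(x)\ne0\}. \tag{10}$$
Here $V'$ is the subspace of polynomials whose derivatives of order at most $t$ vanish on the whole surface, and whose derivatives of order $t+1$ vanish at $\Gamma(\xi')$ for all $\xi'<\xi$.

*Step 2: the case $\Phi D(x)=0$.* Condition on $(y_0,h)$. By Lemma 9, this part of (10) has weight at most $\ell W_0$.

*Step 3: the case $\Phi D(x)\ne0$.* Split according to the first nonzero row $j$ of $\Phi D(x)$. This row is
$$e(x)=\big(\phi_j\cdot\nabla\partial^\alpha x(y_0)\big)_{|\alpha|=t}.$$
Use coordinates $(X,Y)$ on $\mathbb F^2$ centered at $\xi$. The coefficients of the polynomials $h_1,\dots,h_r$ in these coordinates are still independent and uniform. Let $\omega_i$ be the coefficient of $X^iY^{r-i}$ in $h_j$, for $1\le i\le r$. Condition on $y_0$, on $\Phi$, and on all the other coefficients. Then
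$$\Gamma=\Gamma_0+\phi_j\sum_{i=1}^r\omega_iX^iY^{r-i},$$
where $\Gamma_0$ does not depend on $\omega$ and $\Gamma_0(0,0)=y_0$. For any polynomial $f$, modulo terms of degree greater than $r$,
$$f\circ\Gamma\equiv f\circ\Gamma_0+\big(\phi_j\cdot\nabla f(y_0)\big)\sum_{i=1}^r\omega_iX^iY^{r-i}. \tag{11}$$

Take $x\in V'$ and $f=\partial^\alpha x$ with $|\alpha|=t$. The polynomial $f\circ\Gamma$ has degree at most $rt_0<q$ and vanishes on $\mathbb F^2$, so it is the zero polynomial. Let $U_{i\alpha}(x)$ be minus the coefficient of $X^iY^{r-i}$ in $(\partial^\alpha x)\circ\Gamma_0$. The maps $U$ and $e$ are linear and do not depend on $\omega$. By (11),
$$U(x)=\omega\,e(x)\qquad(x\in V').$$
Apply Lemma 8, taking for $V_\omega$ the subspace of $V'$ on which the first $j-1$ rows of $\Phi D(x)$ vanish. Each $j$ contributes weight at most $W_0$. This proves (9).

Summing over $t$, the function $\Pr\{Hx=0\}-\mathbf 1\{x=0\}$ has weight at most
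$$\big(\ell'+q^3(\ell+r)\big)\cdot2q^{1+r/2}\le q^{5+r/2}$$
for large $q$, since $\ell,\ell'=O(\ln q)$. This is (4).

*Step 4: the parameters.* The number of possible values of $H$, multiplied by $q^r$, is at most
$$q^{\,d+r\ell+r\ell'+r(r+1)(r+2)/2+r}\le q^{\,d+b_1\ln q}$$
for a constant $b_1=b_1(r)$. Put $L=\ln n$ and $d=\lceil L^{2/3}\rceil$. By Bertrand's postulate, there is a prime $q$ with
$$L/d-b_1-2\le\ln q\le L/d-b_1-1 .$$
Then $\ln q\sim L^{1/3}$, and $r<d\le q$ for large $n$. Moreover,
$$(d+b_1\ln q)\ln q\le L-(b_1+1)d+b_1L^{2/3}\le L-L^{2/3}\le\ln(n/2).$$
This gives the required bound on the number of values of $H$. Finally,
$$\dim V=\binom{d+t_0}{d}\ge\Big(\frac q{2rd}\Big)^d=\exp\big(L-O(L^{2/3}\ln L)\big).$$
Since $\ln|V|\ge\dim V$, we obtain $\ln|V|\ge3E_b(n)$ for a suitable $b=b(r)$. ∎
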